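# Universality of melonic random tensors in total variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that three families of melonic random tensors $T\in(\mathbb C^N)^{\otimes D}$, $D\ge3$, are Gaussian tensors written in other bases. Up to an error $O(N^{1-D/2})$ in total variation, $T$ is obtained from a Gaussian tensor by a rescaling and by $D$ invertible matrices, one per index, which depend on the tensor and are uniformly close to the identity. The law of the $\mathrm{GL}(N)^D$-orbit of $T$ is therefore asymptotically independent of the interaction.

The result is non-perturbative. It holds without cutoff, at all non-negative couplings, for melons that obey Sidorenko's inequality. These include all cyclic melons and all melons with at most eight vertices. For arbitrary melons it holds with an $N$-independent cutoff on the spectra of the one-index marginals: a narrow cutoff at any non-negative couplings, or a wide one at small couplings of either sign.

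For these models and $D\ge5$, the normalised traceless marginals are close in total variation to independent traceless GUE matrices, and two models of the same rank are asymptotically indistinguishable if and only if $D+2$ explicit numbers agree. A non-melonic quartic model in rank four shows that the first result does not extend to all tensor models.

## 1. Introduction

The phenomenon behind this article is elementary for rectangular matrices.

**Example 1.1.** Let $T$ be a complex $N\times n$ matrix, $n\ge N$, whose density is a function of $M=TT^*$. In the polar decomposition $T=M^{1/2}U$, the factor $U$ is independent of $M$ and uniform among matrices with orthonormal rows. Any two such ensembles can thus be coupled so that $T'=hT$ with $h\in\mathrm{GL}(N)$. The orbit of $T$ carries no information on the potential. $\diamond$

A tensor with $D$ indices has $D$ matrices of the type $TT^*$. Acting on one index changes all of them, and a general melonic invariant is not a function of them, so this argument breaks down. Gurău asked in [Gur14b, §1] for a gauge fixing that would do for tensors what diagonalisation does for matrices.

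Our starting point is the twofold universality of Pérez Sánchez [PS26a]. He showed that the large-$N$ melonic cumulants of a melonic model see only the degrees and couplings of the interactions, and neither their shapes nor $D$. In that sense such models are indistinguishable. We ask what remains true when the observer may use every measurable function of the tensor. For the admissible models of Definition 1.2 the answer is as follows.

- For $D\ge3$ the conclusion of Example 1.1 holds asymptotically, with matrices close to multiples of the identity (Thm. 4.4). An orbit has dimension at most $DN^2$, so this concerns all but a vanishing fraction of the $N^D$ degrees of freedom.
- For $D\ge5$ the normalised marginals are universal too, and asymptotically independent of the orbit (Thm. 5.1).
- For $D\ge5$ the shapes of the interactions can be detected, but only through one number per colour (Thm. 5.2).

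Earlier work is compared with these statements in Section 6.

### 1.1. The integrand

Fix $D\ge3$, let $V=(\mathbb C^N)^{\otimes D}$, and set
$$n=N^{D-1},\qquad \eta=\sqrt{N/n}=N^{1-D/2},\qquad \zeta=\eta\log^3N. \tag{1.1}$$
Throughout, $N$ is large. Constants may depend on $D$, the graphs, the couplings and the cutoff, but not on $N$.

The norm of $V$ is $|\cdot|$. Gradients and divergences refer to the real inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$. For a matrix $X$, we write $\|X\|$ and $\|X\|_2$ for the operator and Hilbert–Schmidt norms. If $X$ is $N\times N$, then $\operatorname{tr}X=N^{-1}\operatorname{Tr}X$, its traceless part is $X^0$, and $X^{(c)}$ is its action on the $c$-th factor of $V$. Scalars are identified with multiples of the identity.

For a proper non-empty set $I$ of colours, the *flattening* $T_I$ is $T$ read as a matrix whose row indices are those in $I$. The *marginals* are $M_c=T_{\{c\}}T_{\{c\}}^*$. We put
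$$m_c=M_c-1,\qquad u=\operatorname{tr}m_c=|T|^2/N-1,\qquad \Omega_\varepsilon=\{T:\max_c\|m_c\|\le\varepsilon\}.$$

A bipartite $D$-coloured graph $B$ defines an invariant $B(T)$: white vertices carry $T$, black vertices carry $\bar T$, and an edge of colour $c$ contracts two $c$-th indices. A *melon* is obtained from the two-vertex graph by repeatedly inserting on an edge two vertices joined by the other $D-1$ colours.

### 1.2. Tensor measures

Let $\mu_0$ be the Gaussian probability measure with density proportional to $e^{-n|T|^2}$. For melons $B_1,\dots,B_\ell$ with $2p_1,\dots,2p_\ell$ vertices and real couplings $g_i$, consider the probability measure
$$d\mu\propto \mathbf 1_{\mathcal A}(T)\exp\Big\{-n\sum_i g_i\operatorname{Re}B_i(T)\Big\}d\mu_0(T). \tag{1.2}$$
Without a cutoff $\mathcal A$ the integral may diverge; spectral cutoffs serve the same purpose for matrix models [GMS06]. Let $G$ solve the melonic two-point equation [BGR12]
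$$G+\sum_ip_ig_iG^{p_i}=1. \tag{1.3}$$
We take the positive root for non-negative couplings, and the root near $1$ for small couplings.

We call a melon with $2p$ vertices *Sidorenko* if
$$\operatorname{Re}B(T)\ge N^{1-p}|T|^{2p}\quad\text{for all $N$ and $T$}. \tag{1.4}$$

**Definition 1.2.** The model (1.2) is *admissible* in each of the following cases.

- **(A)** $\mathcal A=V$, the $B_i$ are Sidorenko, and the $g_i\ge0$ are arbitrary.
- **(B)** The $B_i$ and the $g_i\ge0$ are arbitrary, and $\mathcal A=\{\max_c\|M_c/G-1\|\le\varepsilon\}$. Here $\varepsilon>0$ is fixed and small enough in terms of the $B_i$ and $g_i$.
- **(C)** The $B_i$ and $L>1$ are arbitrary, and $\mathcal A=\{\max_c\|M_c\|\le L\}$. The $|g_i|$ are small enough in terms of the $B_i$ and $L$.

By Proposition 2.4, case (A) contains the universal melonic measure and the quartic models of [PS26a] at all non-negative couplings.

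In all proofs about admissible models we replace $T$ by $\sqrt G\,T$. With $\lambda_i=g_iG^{p_i}$, equation (1.3) turns the density on the rescaled cutoff set into a multiple of $e^{-nS}$, where
$$S=|T|^2+R,\qquad R=\sum_i\lambda_i\big(\operatorname{Re}B_i-p_i|T|^2+(p_i-1)N\big). \tag{1.5}$$

## 2. Melonic graphs

### 2.1. Trees

A melon $B$ with $2p$ vertices has a unique Wick pairing with the maximal number of faces, and this number is $p(D-1)+1$ ([Gur14b], [PS26a, §3.1]). In particular $\mathbb E_{\mu_0}B=N+O(1)$.

Join each of the $p$ *pairs* of this pairing to the $D$ *faces* through it. The resulting graph is connected, with $pD$ edges and $pD+1$ nodes, so it is a tree. A face $f$ has a colour, a degree $d_f$, and a cyclic order on the adjacent pairs.

Placing an operator $P_e$ on $V$ at each pair $e$ defines a multilinear form $B[P_1,\dots,P_p]$ with $B(T)=B[TT^*,\dots,TT^*]$. To evaluate it, root the tree anywhere and contract indices from the leaves inwards.

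- A face sends towards the root the ordered product of the matrices it has received. A leaf sends $1$.
- A pair $e$ that has received $W_b$ from its faces of colours $b\ne c$ sends $\Gamma_c(P_e;W)$ to its face of colour $c$. This is the partial trace defined by
$$\operatorname{Tr}[W_c\,\Gamma_c(P;W)]=\operatorname{Tr}[(W_1\otimes\dots\otimes W_D)P]\quad\text{for all }W_c. \tag{2.1}$$

If the root is a pair, the value of $B$ is the right side of (2.1). If it is a face, the value is the trace of the ordered product of the matrices received.

We attach to the action (1.5) the numbers
$$\alpha_0=1+\sum_i\lambda_ip_i(p_i-1),\qquad \alpha_c=1+\sum_i\lambda_i\sum_{\substack{f\text{ face of }B_i\\ \text{of colour }c}}d_f(d_f-1). \tag{2.2}$$
They are at least $1/2$ in an admissible model.

**Lemma 2.1.** *Let the marginals of $U$ and $U'$ have norm at most $L$, let all $\|W_b\|\le1$, and let $Z\in V$. Then*

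1. $\|\Gamma_c(UU'^*;W)\|\le L$;
2. $\|\Gamma_c(UU'^*;W)\|_2\le L\|W_b\|_2$ *for each $b\neq c$;*
3. $\|\Gamma_c(ZU'^*;W)\|_2$ *and* $\|\Gamma_c(UZ^*;W)\|_2$ *are at most* $\sqrt L\,|Z|$.

*Proof.* The matrix in (1) is a product of two flattenings of norm at most $\sqrt L$ and a contraction. For (2) and (3), use (2.1), Cauchy–Schwarz and $|X^{(b)}U|\le\sqrt L\|X\|_2$. ∎

For $b\ne c$, let $K_{cb}X$ be $\Gamma_c(TT^*;W)$ with $W_b=X$ and all other entries equal to $1$. Thus $\operatorname{Tr}(YK_{cb}X)=\langle T,Y^{(c)}X^{(b)}T\rangle$. Put
$$\delta(T)=\max_{b\ne c}\max\big\{\|m_c\|,\ \|K_{cb}-\operatorname{tr}(\cdot)1\|_{2\to2}\big\},\qquad \mathcal G=\{T:\delta(T)\le\zeta\}. \tag{2.3}$$
By Lemma 2.1(3), $\delta$ is $C$-Lipschitz on $\Omega_1$.

### 2.2. Covariants

A *word of colour $c$* is defined recursively as a product, possibly empty, of factors $\Gamma_c(TT^*;W)$ in which each $W_b$ is a word of colour $b$. The adjoint of a word is a word. The trace of a non-empty word is a melon.

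A *covariant of colour $c$* is a linear combination, with coefficients independent of $N$, of terms
$$\operatorname{tr}(A_1)\cdots\operatorname{tr}(A_l)\,A,$$
where $A$ is a word of colour $c$ and the $A_j$ are words of any colours. Its *flat value*, marked by $^\circ$, is the sum of the coefficients. This is its value when all $M_c=1$.

On $D$-tuples of matrices we use the bilinear form $(X,Y)=\sum_c\operatorname{Tr}X_cY_c$. The tuple $m=(m_c)$ lies in the subspace $\mathfrak g$ of tuples whose entries have equal traces. Let $\Pi$ be the orthogonal projection onto $\mathfrak g$.

A *covariant operator* is a sum of compositions of the following maps on tuples, each with its output placed in slot $c$:

- $X\mapsto AX_cA'$, with covariants $A,A'$;
- $X\mapsto\Gamma_c(TT^*;W)$, with $W_b=X_b$ for one $b$ and covariants in the other entries;
- $X\mapsto\operatorname{tr}(X_b)1$.

This class contains $\Pi$, is closed under transposition by (2.1), and maps covariant tuples to covariant tuples. The constant operator $\mathsf L^\circ$ is obtained from an expression for $\mathsf L$ by replacing each covariant by its flat value and then each $K_{cb}$ by $\operatorname{tr}(\cdot)1$. One checks on the generators that $(\mathsf LY)^\circ=\mathsf L^\circ Y^\circ$ and $(\mathsf L^\top)^\circ=(\mathsf L^\circ)^\top$.

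**Lemma 2.2 (Linearisation).**

1. *For every covariant $A$ of colour $c$ there is a covariant operator $\mathsf L_A$ with $A-A^\circ=(\mathsf L_Am)_c$. On $\Omega_1$ we have $\|A-A^\circ\|\le C\max_b\|m_b\|$ and $\|A-A^\circ\|_2\le C\|m\|_2$.*
2. *If $A$ is a word with $k$ factors and $j$ occurrences of $TT^*$ in all, then $(\mathsf L_A^\circ X)_c=kX_c^0+j\operatorname{tr}X_c$ for $X\in\mathfrak g$.*
3. *Every covariant operator satisfies $\|\mathsf L-\mathsf L^\circ\|_{2\to2}\le C\delta(T)$ on $\Omega_1$.*

*Proof.* Use induction. For products, $AA'-A^\circ A'^\circ=(A-A^\circ)A'+A^\circ(A'-A'^\circ)$. In $\Gamma_c(TT^*;W)-1$, replace the words $W_b$ by $1$ one at a time. This gives one term linear in each $W_b-1$, and the final term $m_c$. These rules construct $\mathsf L_A$ and give (2). The bounds in (1) follow from Lemma 2.1(1),(2). They imply (3) for each generator, hence in general. ∎

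For a tuple $X$, write $\xi_X=\sum_cX_c^{(c)}T$. These are the vectors tangent to the $\mathrm{GL}(N)^D$-orbit of $T$.

**Lemma 2.3 (Derivatives of the action).** *Let $S$ be as in (1.5).*

1. *$R=(Y,m)$ for a covariant tuple $Y$ with $Y^\circ=0$. On $\Omega_1$, $|R|\le C\|m\|_2^2$ and $|\nabla R|\le C\|m\|_2$.*
2. *On $\Omega_1$,*
$$\nabla R=2\Big[(\alpha_0-1)u+\sum_c(\alpha_c-1)(m_c^0)^{(c)}\Big]T+O(\delta^2\sqrt N).$$
3. *$dS[\xi_X]=2\operatorname{Re}\big[\sum_c\operatorname{Tr}X_c+(X,q)\big]$, where $q=\mathsf Lm$ for a covariant operator with $(\mathsf L^\circ X)_c=\alpha_cX_c^0+\alpha_0\operatorname{tr}X_c$ on $\mathfrak g$.*

*Proof.* By linearity we may consider one melon $B$. Write $B=\operatorname{Tr}A$ for a word $A$ of colour $c$. Then
$$\operatorname{Re}B-p|T|^2+(p-1)N=\operatorname{Tr}\big[\tfrac12(A+A^*)-1-pm_c\big].$$
By Lemma 2.2(1) and transposition this equals $(Y,m)$, where we may replace $Y$ by $\Pi Y$. By Lemma 2.2(2), $(Y^\circ,X)=0$ for all $X\in\mathfrak g$, so $Y^\circ=0$. Hence $\|Y\|_2\le C\|m\|_2$, which bounds $R$.

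Let $W_c^e$ be the word that the pair $e$ receives from its face $f$ of colour $c$, and let $W^e=\bigotimes_cW^e_c$. Rooting at each pair in turn gives
$$dB[Z]=\sum_e\big(\langle T,W^eZ\rangle+\langle Z,W^eT\rangle\big),\qquad \nabla\operatorname{Re}B=\sum_e(W^e+W^{e*})T.$$
The bound on $\nabla R$ follows from $|(W^e-1)T|\le C\sum_c\|W_c^e-1\|_2$.

The word $W_c^e$ has $d_f-1$ factors, and the $D$ words together contain $p-1$ pairs. Also $W^e-1=\sum_c(W_c^e-1)^{(c)}+O(\delta^2)$ in operator norm. Lemma 2.2 now gives (2).

Finally, with $A_c^e=\Gamma_c(TT^*;W^e)$,
$$d\operatorname{Re}B[X^{(c)}T]=\operatorname{Re}\sum_e\operatorname{Tr}X\big[A_c^eW_c^e+(W_c^eA_c^e)^*\big].$$
Both words in the bracket have $d_f$ factors and $p$ pairs. Since $\sum_fd_f=p$ over the faces of one colour, Lemma 2.2 gives (3). ∎

### 2.3. Sidorenko melons

The next proof is a matrix version of the entropy proof of Sidorenko's inequality for trees; compare [KR11].

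**Proposition 2.4.** *Suppose the tree of $B$ can be rooted at a face so that the branches around the root form at most two runs of isomorphic branches, while at every other face all branches pointing away from the root are isomorphic. Then $B$ is Sidorenko. This applies to the cyclic melons $\operatorname{Tr}M_c^p$, to melons with all $d_f\le2$, and to all melons with $p\le4$.*

*Proof.* By homogeneity and continuity, assume $|T|^2=N$ and $M_c>0$ for all $c$. We claim that every matrix $A=\Gamma_c(TT^*;W)$ sent by a pair is positive definite and obeys
$$\operatorname{tr}M_c\log A\ge\operatorname{tr}M_c\log M_c\ge0. \tag{2.4}$$
The second inequality holds because $\operatorname{tr}M_c=1$.

Each $W_b$ is a power of one earlier such matrix, or is $1$. By induction, $W_b>0$ and $\operatorname{tr}M_b\log W_b\ge0$. The map $\Psi=M_c^{-1/2}\Gamma_c(TT^*;\cdot)M_c^{-1/2}$, defined on operators on the other $D-1$ factors, is positive and unital. So $A>0$, and the operator Jensen inequality $\log\Psi(W)\ge\Psi(\log W)$ [Cho74] gives
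$$\operatorname{tr}M_c\log(M_c^{-1/2}AM_c^{-1/2})\ge\sum_{b\ne c}\operatorname{tr}M_b\log W_b\ge0.$$
The Hiai–Petz inequality [HP91] states that $\operatorname{tr}M(\log A-\log M)\ge\operatorname{tr}M\log(M^{-1/2}AM^{-1/2})$ for $A,M>0$. This proves (2.4).

At the root, $B/N=\operatorname{tr}(A^kA'^l)$ with $k\ge1$ and $l\ge0$. The Golden–Thompson inequality and the Gibbs variational principle yield
$$\log\frac BN\ge\log\operatorname{tr}e^{k\log A+l\log A'}\ge\operatorname{tr}M_c(k\log A+l\log A'-\log M_c)\ge0.$$

The first two examples are immediate. If $p\le4$, then $\sum_f(d_f-1)=p-1\le3$, and a face of maximal degree serves as the root. ∎

## 3. Localisation of melonic measures

### 3.1. Convexity

For faces $f,f'$, let $K_{f'f}$ be the composition of the maps $K_{cb}$ along the path from $f$ to $f'$, with $K_{ff}=\mathrm{id}$. These maps preserve Hermitian matrices, and $K_{f'f}^\top=K_{ff'}$.

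**Lemma 3.1.** *For $T\in\Omega_\varepsilon$, $\varepsilon\le1$, and Hermitian matrices $y_f$,*
$$Q(y):=\sum_{f,f'}\operatorname{Tr}(y_{f'}K_{f'f}y_f)\ge-C\varepsilon\sum_f\|y_f\|_2^2.$$

*Proof.* Induct on the number of pairs, starting from a single face. Choose a pair with $D-1$ adjacent leaves, carrying $y_b$ for $b\ne c$. Put
$$v=\sum_{b\ne c}y_b^{(b)}T,\qquad z=\sum_{b\ne c}K_{cb}y_b=\Gamma_c(vT^*;1).$$
Delete this pair and these leaves, and add $z$ to the matrix on its remaining face. Then $Q(y)$ equals the form of the smaller tree plus
$$\sum_b\|y_b\|_2^2+\sum_{b\ne b'}\operatorname{Tr}(y_{b'}K_{b'b}y_b)-\|z\|_2^2=|v|^2-\|z\|_2^2+O\Big(\varepsilon\sum_b\|y_b\|_2^2\Big).$$
By Lemma 2.1(3), $\|z\|_2^2\le(1+\varepsilon)|v|^2$. Since $|v|^2\le C\sum_b\|y_b\|_2^2$, the induction closes. ∎

For a function $F$ on $V$, write $Z=T'-T$ and $\beta_F(T,T')=F(T')-F(T)-dF(T)[Z]$.

**Lemma 3.2 (Convexity of melons).** *Let $B$ be a melon with $2p$ vertices.*

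1. *If the marginals of $T,T'$ have norm at most $L$, then $|\beta_B(T,T')|\le C_L|Z|^2$. If also $h=\bigotimes_ch_c$ with $\|h_c-1\|\le\theta\le1$, then $|\beta_B(hT,hT')-\beta_B(T,T')|\le C_L\theta|Z|^2$.*
2. *If $T,T'\in\Omega_\varepsilon$ with $\varepsilon\le1$, then $\operatorname{Re}\beta_B(T,T')\ge(p-C\varepsilon)|Z|^2$, where $C$ depends only on $B$.*

*Proof.* Let $P=TT^*$, $P'=T'T'^*$ and $\Delta=P'-P=ZT'^*+TZ^*$. Number the pairs. Telescoping twice gives
$$\beta_B(T,T')=\sum_e\langle Z,W^eZ\rangle+\sum_{e<e'}B[P',\dots,P',\underset{e}{\Delta},P,\dots,P,\underset{e'}{\Delta},P,\dots,P]. \tag{3.1}$$
For a term in the second sum, root the tree at a face between $e$ and $e'$. By Lemma 2.1, the two incoming matrices that involve $\Delta$ have Hilbert–Schmidt norm at most $C_L|Z|$, and the others have bounded operator norm. This proves the first bound.

Applying $h$ inserts $h_c^*h_c$ on each edge of colour $c$. The same estimate holds with arbitrary matrices inserted on the edges, multiplied by the product of their operator norms. Multilinearity gives the second bound.

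For (2), let $x_f=M_c(T')-M_c(T)$, where $c$ is the colour of $f$. Then $\|x_f\|\le2\varepsilon$ and $\|x_f\|_2\le3|Z|$. Every matrix sent by a branch without $\Delta$ is $1+O(\varepsilon)$ in operator norm. The first sum in (3.1) is therefore $(p+O(\varepsilon))|Z|^2$.

Now follow the path from $e$ to $e'$, with first face $f$ and last face $f'$. The following statements hold up to errors $O(\varepsilon|Z|)$ in Hilbert–Schmidt norm.

- The pairs $e$ and $e'$ send $x_f$ and $x_{f'}$ into the path.
- Crossing a face changes nothing.
- Crossing a pair that carries $P$ applies the corresponding $K_{cb}$.
- The same holds for a pair that carries $P'$. Indeed, the main term has operator norm $O(\varepsilon)$, so Lemma 2.1(3) bounds the effect of $P'-P$.

The term of $(e,e')$ is thus $\operatorname{Tr}(x_{f'}K_{f'f}x_f)+O(\varepsilon|Z|^2)$.

The number of ordered $(e,e')$, $e\ne e'$, with given $(f,f')$ is $(d_f-1)(d_{f'}-1)$ if $f\ne f'$. It is $(d_f-1)^2+(d_f-1)$ if $f=f'$. With $y_f=(d_f-1)x_f$, the second sum in (3.1) is
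$$\tfrac12Q(y)+\tfrac12\sum_f(d_f-1)\|x_f\|_2^2+O(\varepsilon|Z|^2).$$
Lemma 3.1 finishes the proof. ∎

Every admissible model therefore has a fixed $\varepsilon\in(0,1]$ such that
$$\beta_S(T,T')\ge\tfrac12|T'-T|^2 \tag{3.2}$$
for $T,T'\in\Omega_\varepsilon$. In cases (A) and (B) this follows from Lemma 3.2(2), and it is the condition on $\varepsilon$ in (B). In case (C), Lemma 3.2(1) gives (3.2) on the whole cutoff set when the couplings are small.

### 3.2. Concentration

The set $\Omega_\varepsilon$ is not convex, but (3.2) allows a convex extension of the action. For $\Omega=\Omega_\varepsilon$ or $\Omega=\mathcal G$, define
$$\tilde S(T')=\max_{T\in\Omega}\big\{S(T)+dS(T)[T'-T]+\tfrac12|T'-T|^2\big\},\qquad d\nu\propto e^{-n\tilde S}dT. \tag{3.3}$$
Then $\tilde S=S$ on $\Omega$, the function $\tilde S$ is $\mathrm U(N)^D$-invariant, and $\tilde S-\frac12|T|^2$ is convex. By the standard inequalities for uniformly log-concave measures [BL00],
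$$\operatorname{Var}_\nu F\le n^{-1}\mathbb E_\nu|\nabla F|^2,\qquad \nu(|F-\mathbb E_\nu F|>a)\le2e^{-na^2/2}, \tag{3.4}$$
the second for $1$-Lipschitz $F$.

Let $\mathcal G'$ consist of the tensors in $\mathcal G$ all of whose flattenings have norm at most a large constant $C_0$.

**Lemma 3.3.** *Let $S$ have the form (1.5) and satisfy (3.2) on $\Omega_\varepsilon$. For either choice of $\Omega$, we have $\mathbb E_\nu|T|^k\le C_kN^{k/2}$ for all $k$, and $\nu(\mathcal G')\ge1-Ce^{-N}$. The constants are uniform for bounded $\lambda_i$.*

*Proof.* Treat $\Omega_\varepsilon$ first; the conclusion shows that $\mathcal G$ is non-empty, and the same proof then applies to $\mathcal G$.

By Schur's lemma, $\mathbb E_\nu TT^*=s^2/n$ for some $s>0$. Integration by parts gives $\mathbb E_\nu\,d\tilde S(T)[T]=2N$. By (3.3), $\nabla\tilde S(T)=T+O(\sqrt N)$ almost everywhere. Hence $2=s^2+O(s)$, and $s$ is bounded above and away from zero. The moment bounds follow from (3.4).

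*Flattenings.* For unit vectors $v,v'$, the function $\operatorname{Re}\langle v,T_Iv'\rangle$ is centred and $1$-Lipschitz. The two unit spheres have $1/4$-nets of size $e^{Cn}$. So for all large $a$,
$$\nu(\|T_I\|>a)\le e^{-na^2/C}. \tag{3.5}$$

*Marginals.* Let $E,E'$ be orthogonal projections of ranks $r,r'\ge1$, and let $b\ne c$. The function $F=|E^{(b)}E'^{(c)}T|$ is $1$-Lipschitz, with $\mathbb E_\nu F^2=s^2rr'/N$. Its mean is within $n^{-1/2}$ of $s\sqrt{rr'/N}$.

Projections of rank $r$ have an $N^{-D}$-net of size $e^{CNr\log N}$. By (3.4) and a union bound, outside an event of probability $Ce^{-N}$ we have $|T|\le C\sqrt N$ and, for all $E,E'$,
$$\big|F-s\sqrt{rr'/N}\big|\le C\eta\sqrt{(r+r')\log N}.$$
Now $F^2=\operatorname{Tr}(E'K_{cb}E)$. Also $r+r'\le2N$ and $\eta(r+r')\le2\sqrt{rr'}$, the latter because $\eta\sqrt N\le1$. Therefore
$$\big|\operatorname{Tr}(E'K_{cb}E)-s^2rr'/N\big|\le C\eta\log N\sqrt{rr'}.$$

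We pass from projections to matrices in the manner of [Pis14]; see also [FORW21]. A positive matrix $X$ with eigenvalues $x_1\ge\dots\ge x_N\ge x_{N+1}=0$ equals $\sum_r(x_r-x_{r+1})E_r$, with $E_r$ a projection of rank $r$. Moreover
$$\sum_r(x_r-x_{r+1})\sqrt r\le\sum_rx_r/\sqrt r\le C\sqrt{\log N}\,\|X\|_2.$$
Splitting a general matrix into four positive ones gives $\|K_{cb}-s^2\operatorname{tr}(\cdot)1\|_{2\to2}\le C\eta\log^2N$. The same net argument for $|E^{(c)}T|$, with $E$ of rank one, gives $\|M_c-s^2\|\le C\eta\log N$. Thus $\delta(T/s)\le C\eta\log^2N$.

*The radius.* On this event $U=T/s$ belongs to $\mathcal G\subset\Omega$. The convex function $\varphi(a)=\tilde S(aU)$ has at $a=1$ the subgradient
$$dS(U)[U]=2N\big(1+O(\eta\log^2N)\big),$$
by Lemma 2.3(1). Hence $d\tilde S(T)[T]=s\varphi'(s)$ is at least $2Ns(1-C\eta\log^2N)$ if $s\ge1$, and at most $2Ns(1+C\eta\log^2N)$ if $s\le1$. Its expectation is $2N$, to which the exceptional event contributes an exponentially small amount. So $s=1+O(\eta\log^2N)$, and $\delta(T)\le\zeta$ on the good event. ∎

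We shall use the following consequence of Lemma 3.3 and (3.4). If $|\nabla F|\le a$ on $\mathcal G'$ and $|\nabla F|\le N^C(1+|T|)^C$ everywhere, then
$$(\operatorname{Var}_\nu F)^{1/2}\le a/\sqrt n+e^{-N/5}. \tag{3.6}$$

**Proposition 3.4.** *Every rescaled admissible model satisfies $\mu(\mathcal G)\ge1-Ce^{-N}$.*

*Proof.* Take $\Omega=\mathcal G$ in (3.3). Suppose (3.2) holds for all $T\in\mathcal G$ and all $T'$ in a set $\mathcal K$. Then $S\ge\tilde S$ on $\mathcal K$, so
$$\frac{\mu(\mathcal K\setminus\mathcal G)}{\mu(\mathcal G)}\le\frac{\nu(V\setminus\mathcal G)}{\nu(\mathcal G)}\le Ce^{-N}.$$
In cases (B) and (C), let $\mathcal K$ be the cutoff set.

In case (A), (1.4) and $x^p\ge1+p(x-1)$ give $R\ge0$. By Jensen's inequality, $d\mu/d\mu_0\le\exp(n\mathbb E_{\mu_0}R)\le e^{Cn}$. The proof of (3.5) applies to $\mu_0$. Hence, for a large constant $L$, the set $\mathcal K=\{\max_c\|M_c\|\le L\}$ has $\mu(\mathcal K)\ge1-e^{-n}$.

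It remains to prove (3.2) for $T\in\mathcal G$ and $T'\in\mathcal K\setminus\Omega_\varepsilon$. Here $|Z|\ge(\varepsilon-\zeta)/(2\sqrt L)$ is bounded away from zero. We first bring the marginals of $T$ closer to $1$. Put $Y_c=m_c^0+u/D$, $h_c=1-Y_c/2$ and $h=\bigotimes_ch_c$. In Hilbert–Schmidt norm,
$$M_c(hT)=M_c-Y_c-\sum_{b\ne c}K_{cb}Y_b+O(\zeta^2\sqrt N)=1+O(\zeta^2\sqrt N),$$
because $K_{cb}Y_b=u/D+O(\zeta^2\sqrt N)$. Since $\zeta^2\sqrt N\to0$, Lemma 2.3(1) shows that $R(hT)$ and $|\nabla R(hT)|$ are $o(1)$, uniformly on $\mathcal G$. As $R(hT')\ge0$,
$$\beta_R(hT,hT')\ge-o(1)(1+|Z|)\ge-o(1)|Z|^2.$$
Lemma 3.2(1), with $\theta=C\zeta$, transfers this bound to $\beta_R(T,T')$. Finally, $\beta_S=|Z|^2+\beta_R$. ∎

Fix a smooth function $\chi:V\to[0,1]$ that equals $1$ near $\mathcal G$, is supported in $\{\delta\le2\zeta\}$, and has $|\nabla\chi|\le C/\zeta$. It exists because $\delta$ is Lipschitz.

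The probability density $\rho\propto\chi e^{-nS}$ is at most twice the density of the measure $\nu$ built from $\Omega_\varepsilon$. For an admissible model, $\rho$ is within $Ce^{-N}$ of $\mu$ in total variation.

## 4. Universality of the orbit

We construct an approximate transport by a flow, as was done for matrix models in [BFG15, FG16]. The difficulty here is that the flow may use only the $O(N^2)$ directions tangent to the orbit.

### 4.1. Vector fields along the orbits

Fix an admissible model and put $S_t=|T|^2+tR$ for $0\le t\le1$. Each $S_t$ satisfies (3.2) on $\Omega_\varepsilon$, and its numbers (2.2) are at least $1/2$. Let $q=\mathsf Lm$ be given by Lemma 2.3(3) for $S_t$. All covariants below have coefficients smooth in $t$, and all estimates are uniform in $t$.

**Lemma 4.1 (Division).** *For every covariant tuple $Y$ and every $k\ge1$ there is a covariant tuple $X$ such that*
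$$|(X,q)-(Y,m)|\le CN\zeta^k\quad\text{on }\mathcal G.$$
*If $Y^\circ=0$, then $X^\circ=0$.*

*Proof.* Let $(JX)_c=\alpha_c^{-1}X_c^0+\alpha_0^{-1}\operatorname{tr}X_c$ and $\Theta=\Pi(1-J\mathsf L)\Pi$. Then $\Theta^\circ=0$, so $\|\Theta\|_{2\to2}\le C\zeta$ on $\mathcal G$ by Lemma 2.2(3). Iterating $m=\Pi Jq+\Theta m$ gives
$$m=\sum_{j<k}\Theta^j\Pi Jq+\Theta^km.$$
The operators $J$ and $\Pi$ are symmetric. Take $X=J\Pi\sum_{j<k}(\Theta^\top)^jY$. The error is $(Y,\Theta^km)$, and $\|Y\|_2,\|m\|_2\le C\sqrt N$. Also $X^\circ=J\Pi Y^\circ$. ∎

The divergence of $\xi_X$ contains non-melonic graphs. We control them by a bound of the type proved in [MS12].

**Lemma 4.2.** *For every connected bipartite $D$-coloured graph $H$, we have $|H|\le CN$ and $|\nabla H|\le C\sqrt N$ on $\mathcal G'$.*

*Proof.* The two-vertex graph is clear, so assume there are more vertices. Consider a component of $H$ minus a vertex $v$. The number of edges of colour $c$ joining it to $v$ is, up to a fixed sign, the difference between its numbers of black and white vertices. This does not depend on $c$, so the component meets all $D$ edges at $v$. Hence $H$ has no cut vertex.

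By the $st$-numbering theorem [LEC67], the vertices can be ordered, starting with any prescribed one, so that each vertex except the first and last has both an earlier and a later neighbour. Put $Z$ at the first vertex and contract in this order. Each intermediate vertex acts as a flattening tensored with an identity. The result is at most $C|Z||T|$ in modulus. Summing over the first vertex bounds the gradient, and $Z=T$ bounds $H$. ∎

The next identity is a form of the tensor Schwinger–Dyson equations [Gur12].

**Lemma 4.3.** *For every covariant tuple $X$,*
$$\operatorname{div}\xi_X-n\,dS_t[\xi_X]=2\operatorname{Re}\big[-n(X,q)+N^2F_X+H_X\big].$$
*Here $F_X$ is a polynomial in normalised traces of words, with coefficients independent of $N$. On $\mathcal G'$ we have $|\nabla F_X|\le C/\sqrt N$ and $|\nabla H_X|\le C\sqrt N$. Both gradients are at most $N^C(1+|T|)^C$ everywhere.*

*Proof.* Let $E_{ij}$ be the matrix units, and let $\partial_{ij}^c$ be the holomorphic derivative in the direction $E_{ij}^{(c)}T$. Then
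$$\operatorname{div}\xi_X=2\operatorname{Re}\sum_c\Big[n\operatorname{Tr}X_c+\sum_{i,j}\partial_{ij}^c(X_c)_{ij}\Big].$$
In view of Lemma 2.3(3), only the last sum needs attention.

A term of $X_c$ has the form $FA_1\cdots A_k$, where $F$ is a product of normalised traces and each $A_l$ is one factor $\Gamma_c(TT^*;W)$. The derivative selects a white vertex and cuts its edge of colour $c$. The sum over $i,j$ attaches the two ends to the open legs of $A_1\cdots A_k$. There are three cases.

- *The vertex is the outermost $T$ of $A_l$.* Then $A_l$ becomes $E_{ij}A_l$, and the sum is $N^2F\operatorname{tr}(A_1\cdots A_{l-1})\operatorname{tr}(A_l\cdots A_k)$. These terms make up $N^2F_X$.
- *The vertex is another one of $A_l$.* The open graph of $A_l$ stays connected after the cut. Indeed, the closed graph $\operatorname{Tr}A_l$ stays connected, since every edge lies on a bicoloured cycle. Its closing edge can then be removed too, since the two outermost vertices were joined inside $A_l$ by $D-1\ge2$ edge-disjoint paths. The result is $F$ times a connected invariant.
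- *The vertex lies in a factor of $F$.* That graph also stays connected after the cut. The result is $N^{-1}$ times a connected invariant times the other factors of $F$.

The last two cases make up $H_X$. Lemma 4.2 and the product rule give the bounds on $\mathcal G'$. The global bounds are immediate. ∎

### 4.2. The transport map

**Theorem 4.4 (Universality of the orbit).** *Let $D\ge3$ and let $\mu$ be admissible. For large $N$ there are smooth maps $h_1,\dots,h_D:V\to\mathrm{GL}(N,\mathbb C)$ with*
$$\sup_{T\in V}\|h_c(T)-1\|\le CN^{1-D/2}\log^3N$$
*such that $\Phi(T)=\sqrt G\,\big(h_1(T)\otimes\dots\otimes h_D(T)\big)T$ is a diffeomorphism of $V$ and*
$$d_{\mathrm{TV}}(\Phi_*\mu_0,\mu)\le CN^{1-D/2}.$$

*Proof.* We work with the rescaled model.

*The vector field.* Choose $k$ with $nN\zeta^k\le\eta$ for large $N$. By Lemmas 2.3(1) and 4.1 there is a covariant tuple $X'$ with $X'^\circ=0$ and
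$$(X',q)=-R/2+O(N\zeta^k)\quad\text{on }\mathcal G.$$
Its divergence contains the term $N^2F_{X'}$, which we remove in a second step. By Lemma 2.2(1), $N(F_{X'}-F_{X'}^\circ)$ has the form $(Y,m)$. Lemma 4.1 gives a covariant tuple $X''$ with
$$(X'',q)=N(F_{X'}-F_{X'}^\circ)+O(N\zeta^k)\quad\text{on }\mathcal G.$$

Put $X=X'+\eta^2X''$. Since $n\eta^2=N$, Lemma 4.3 gives, on $\mathcal G$,
$$-nR+\operatorname{div}\xi_X-n\,dS_t[\xi_X]=2N^2\operatorname{Re}F_{X'}^\circ+r_t+O(\eta), \tag{4.1}$$
where
$$r_t=2\operatorname{Re}\big[H_{X'}+\eta^2N^2F_{X''}+\eta^2H_{X''}\big].$$
As $\eta^2N=N^{3-D}\le1$, we have $|\nabla r_t|\le C\sqrt N$ on $\mathcal G'$. Let $\nu_t$ be built from $S_t$ and $\Omega_\varepsilon$. By (3.6),
$$(\operatorname{Var}_{\nu_t}r_t)^{1/2}\le C\sqrt{N/n}=C\eta. \tag{4.2}$$

*The continuity equation.* Let $\rho_t\propto\chi e^{-nS_t}$ be a probability density, and put
$$\omega_t=\partial_t\rho_t+\operatorname{div}(\rho_t\chi\xi_X).$$
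On $\mathcal G$, the ratio $\omega_t/\rho_t$ is the left side of (4.1) plus the constant $n\mathbb E_{\rho_t}R$. Off $\mathcal G$, $|\omega_t|$ is at most $N^C$ times the density of $\nu_t$.

By (4.2) and Lemma 3.3, there is a constant $a_t$ with $\|\omega_t-a_t\rho_t\|_{L^1}\le C\eta$. Since $\int\omega_t=0$, we get $|a_t|\le C\eta$. Hence $\|\omega_t\|_{L^1}\le C\eta$.

*The flow.* The time-dependent field $\chi\xi_X$ is smooth and compactly supported, so its flow $\Phi_t$ consists of diffeomorphisms. Liouville's formula reads
$$\partial_t\big[(\rho_t\circ\Phi_t)\det d\Phi_t\big]=(\omega_t\circ\Phi_t)\det d\Phi_t.$$
Integration gives $\|(\Phi_1)_*\rho_0-\rho_1\|_{L^1}\le C\eta$. By Proposition 3.4, we may replace $\rho_0$ and $\rho_1$ by $\mu_0$ and $\mu$.

Finally, solve $\partial_th_c=(\chi X_c)(\Phi_t(T))\,h_c$ with $h_c=1$ at $t=0$. The tensors $(\bigotimes_ch_c)T$ and $\Phi_t(T)$ solve the same linear differential equation, so they are equal. Since $X'^\circ=0$, Lemma 2.2(1) gives $\|\chi X_c\|\le C\zeta$ everywhere. Thus $\|h_c-1\|\le C\zeta$. ∎

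**Remark 4.5.** Consider arbitrary melons with non-negative couplings and no cutoff, and suppose the measure exists. If $\|M_c-G\|\to0$ in probability for all $c$, the measure is $o(1)$-close to a model of type (B). Theorem 4.4 then holds with total variation error $o(1)$. Conversely, that conclusion forces $\|M_c-G\|\to0$ in probability.

## 5. Equivalence of interacting theories at large $N$

### 5.1. Rank universality

Write $[T]$ for the orbit of $T$. Its law is the restriction of the law of $T$ to $\mathrm{GL}(N)^D$-invariant Borel sets.

Let $\mathfrak h$ be the orthogonal sum of $\mathbb R$ and $D$ copies of the traceless Hermitian matrices with the Hilbert–Schmidt norm. A standard Gaussian vector in $\mathfrak h$ consists of a standard normal variable and $D$ traceless GUE matrices, all independent. In the normalisation of (1.2), put
$$w(T)=\Big(\sqrt{\alpha_0N^D}\Big(\frac{|T|^2}{NG}-1\Big),\ \frac{\sqrt{\alpha_1n}}{G}M_1^0,\ \dots,\ \frac{\sqrt{\alpha_Dn}}{G}M_D^0\Big)\in\mathfrak h.$$

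**Theorem 5.1.** *Let $D\ge5$, and let $T$ have an admissible law. Let $T_0\sim\mu_0$, and let $\gamma$ be an independent standard Gaussian vector in $\mathfrak h$. The laws of $([T],w(T))$ and $([T_0],\gamma)$ are within $CN^{2-D/2}\log^6N$ in total variation.*

*Proof.* We apply Stein's method along the orbits. After rescaling, $w=(n\alpha)^{1/2}z$, where $z=(\sqrt Nu,m_1^0,\dots,m_D^0)$ and $\alpha=\operatorname{diag}(\alpha_0,\dots,\alpha_D)$. All estimates below are on the support of $\chi$.

For $y\in\mathfrak h$, let $\hat y=y_0/\sqrt N+\sum_cy_c^{(c)}$. Then $\|\hat y\|$ and $|\hat yT|$ are at most $C|y|$. Define $\Lambda(T)$ by $\langle y',\Lambda y\rangle=\operatorname{Re}\langle\hat y'T,\hat yT\rangle$. By (2.3) and direct differentiation,
$$\|\Lambda-1\|\le C\zeta,\qquad dz[\hat yT]=2\Lambda y.$$
For constant $y$, Lemmas 2.3(3) and 2.2(3) give
$$\operatorname{div}(\hat yT)-n\,dS[\hat yT]=-2n\langle y,\alpha z\rangle+O(n\zeta^2\sqrt N\,|y|).$$

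Let $\psi:\mathfrak h\to\mathfrak h$ be smooth. Define $\xi=\hat yT$ with $y=\frac12\Lambda^{-1}\psi(z)$, so that $dz[\xi]=\psi(z)$. Choose an orthonormal basis $(e_a)$ adapted to the summands of $\mathfrak h$, and let $\partial_a$ be the derivative along $\hat e_aT$. The product rule, together with $|z|\le C\zeta\sqrt N$, gives
$$\operatorname{div}\xi-n\,dS[\xi]=\operatorname{div}_z\psi-n\langle\psi,\alpha z\rangle-\sum_a\langle\Lambda^{-1}e_a,(\partial_a\Lambda)y\rangle+O(n\zeta^2\sqrt N|\psi|).$$

To bound the sum, note that
$$\langle y',(\partial_a\Lambda)y\rangle=\operatorname{Re}\langle\hat y'\hat e_aT,\hat yT\rangle+\operatorname{Re}\langle\hat y'T,\hat y\hat e_aT\rangle=O(|y'||y|).$$
Replacing $\Lambda^{-1}e_a$ by $e_a$ therefore costs $O(N^2\zeta|y|)$. What remains is
$$\operatorname{Re}\Big\langle T,\sum_a(\hat e_a^2\hat y+\hat e_a\hat y\hat e_a)T\Big\rangle.$$
An orthonormal basis of traceless Hermitian matrices satisfies $\sum_ae_aXe_a=\operatorname{Tr}X-X/N$. Hence the operator in this expression is $\hat y'$ for some $y'$ with $|y'|\le CN|y|$, and the expression is $O(N^{3/2}|y|)$.

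Now $n\zeta^2\sqrt N=N^{3/2}\log^6N$, and $N^2\zeta\le N^{3/2}\log^3N$ for $D\ge5$. Thus
$$\operatorname{div}\xi-n\,dS[\xi]=\operatorname{div}_z\psi-n\langle\psi,\alpha z\rangle+O(N^{3/2}\log^6N\,|\psi|). \tag{5.1}$$

Let $\varphi$ be smooth and compactly supported on $\mathfrak h$, with $|\varphi|\le1$, and let $\mathsf P_t$ be the Ornstein–Uhlenbeck semigroup. As in [Bar90], put $\tilde\psi=-\int_0^\infty\nabla\mathsf P_t\varphi\,dt$. Then
$$\operatorname{div}\tilde\psi(w)-\langle w,\tilde\psi(w)\rangle=\varphi(w)-\mathbb E\varphi(\gamma),\qquad |\tilde\psi|\le\int_0^\infty\frac{e^{-t}\,dt}{\sqrt{1-e^{-2t}}}=\frac\pi2.$$
For $\psi(z)=(n\alpha)^{-1/2}\tilde\psi(w)$, the right side of (5.1) is $\varphi(w)-\mathbb E\varphi(\gamma)+O(N^{2-D/2}\log^6N)$.

The compactly supported field $\chi e^{-nS}\xi$ is tangent to the orbits. Its flow preserves each invariant Borel set $O$, so its divergence integrates to zero over $O$. Apply this to a finite invariant partition $(O_j)$ of $V$, with a function $\varphi_j$ on each part. The terms containing $\nabla\chi$ are exponentially small in total, by Lemma 3.3. We obtain
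$$\Big|\mathbb E_\rho\sum_j\mathbf 1_{O_j}(T)\big(\varphi_j(w(T))-\mathbb E\varphi_j(\gamma)\big)\Big|\le CN^{2-D/2}\log^6N.$$
Such test functions determine total variation on the product $\sigma$-algebra. Replace $\rho$ by $\mu$, and use Theorem 4.4 for the law of $[T]$. ∎

**Theorem 5.2 (Indistinguishability).** *Let $\mu,\mu'$ be admissible models of the same rank $D\ge5$. Then $d_{\mathrm{TV}}(\mu,\mu')\to0$ if and only if*
$$(G,\alpha_0,\alpha_1,\dots,\alpha_D)=(G',\alpha'_0,\alpha'_1,\dots,\alpha'_D).$$
*In that case the distance is at most $CN^{2-D/2}\log^6N$. If $G\ne G'$, or $\alpha_c\ne\alpha'_c$ for some $c\ge1$, the distance tends to $1$.*

*Proof.* By Theorem 5.1, in probability,
$$|T|^2/N\to G,\qquad nN^{-2}\|M_c^0\|_2^2\to G^2/\alpha_c.$$
Also $N^{D/2}(|T|^2/(NG)-1)$ converges to a centred normal variable of variance $1/\alpha_0$. This proves the necessity and the last assertion.

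Suppose the parameters agree. Both models are then rescaled by the same factor. By Lemma 2.3(2), $F=S'-S$ satisfies $|\nabla F|\le C\zeta^2\sqrt N$ on $\mathcal G$. The actions $(1-t)S+tS'$ satisfy (3.2) on a common $\Omega_\varepsilon$. For their densities $\rho_t$, (3.6) gives
$$\|\partial_t\rho_t\|_{L^1}=n\,\mathbb E_{\rho_t}|F-\mathbb E_{\rho_t}F|\le C\sqrt{nN}\,\zeta^2=CN^{2-D/2}\log^6N.$$
Integrate over $t$ and apply Proposition 3.4. ∎

### 5.2. Applications

Theorem 4.4 controls quantities that moments of fixed degree do not determine. Recall that the injective norm is the maximum of $|\langle v_1\otimes\dots\otimes v_D,T\rangle|$ over unit vectors $v_c$.

**Corollary 5.3.** *Let $D\ge3$. A tensor $T$ with an admissible law can be coupled to $T_0\sim\mu_0$ so that, with probability $1-O(\eta)$:*

1. *every $\mathrm{GL}(N)^D$-invariant function takes the same value at $T$ and $T_0$;*
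2. *the injective norm of $T$, and every singular value of every flattening of $T$, equals $\sqrt G(1+O(\zeta))$ times the corresponding quantity for $T_0$.*

*In particular, if $D$ is even and $\sigma_{\min}$ is the least singular value of a square flattening of $T$, then $N^{3D/2-1}\sigma_{\min}^2/G$ converges in law to a standard exponential variable.*

*Proof.* Use a maximal coupling of $T$ and $\Phi(T_0)$. The action of $\bigotimes_ch_c$ changes each quantity in (2) by a factor between $\prod_c\|h_c^{-1}\|^{-1}$ and $\prod_c\|h_c\|$. For a $k\times k$ matrix of independent standard complex Gaussians, $k\sigma_{\min}^2$ is standard exponential [Ede88]. Take $k=N^{D/2}$. ∎

**Example 5.4.** Let $D\ge5$. The quartic model with interaction $\frac12\sum_cg_c\operatorname{Tr}M_c^2$, $g_c\ge0$, has $\alpha_c=1+g_cG^2$. Its large-$N$ melonic cumulants depend only on $\sum_cg_c$ [PS26a]. By Theorem 5.2, two different vectors $(g_c)$ with the same sum nevertheless give asymptotically singular measures.

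In the other direction, consider two melons with four pairs. In the first, the pairs form a chain joined by faces of colours $1,2,3$. In the second, one pair is joined to the other three by faces of those colours. At equal non-negative couplings all their parameters agree, so the two measures merge in total variation. $\diamond$

Theorem 4.4 can fail for a non-melonic interaction. At small coupling, the next model satisfies Gurău's Gaussian universality [DGR16].

**Proposition 5.5.** *Let $D=4$, $\varrho=T_{\{1,2\}}T_{\{1,2\}}^*$ and $d\mu_g\propto e^{-ng\operatorname{Tr}\varrho^2}d\mu_0$, with $g>0$ fixed. In any coupling of $T\sim\mu_0$ and $T'\sim\mu_g$, the probability that $T'$ is a multiple of $(\bigotimes_ch_c)T$ for some $h_c$ with $\|h_c-1\|\le N^{-2/3}$ tends to zero.*

*Proof.* For every $g\ge0$ the interaction is convex, so (3.4) holds for $\mu_g$. The net argument used for (3.5) shows that $N\|\varrho\|$ and $\|M_c\|$ have bounded moments of every order. Thus $x_k=N^{k-2}\operatorname{Tr}\varrho^k$ has bounded moments and variance $O(N^{-4})$.

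Integration by parts with the fields $T$, $\varrho T$ and $\varrho^2T$ gives
$$\mathbb E\big[x_1+\tfrac{2g}Nx_2\big]=1,\qquad \mathbb E\big[x_2+\tfrac{2g}Nx_3\big]=2\mathbb Ex_1,\qquad \mathbb E\big[x_3+\tfrac{2g}Nx_4\big]=\mathbb E[2x_2+x_1^2].$$
Hence $\mathbb Ex_3\to5$, $\mathbb Ex_1=1-4g/N+o(1/N)$ and $\mathbb Ex_2=2-18g/N+o(1/N)$. Therefore
$$N(x_2/x_1^2-2)\to-2g\quad\text{in probability}. \tag{5.2}$$

Now let $T\sim\mu_0$, and write $h_c^*h_c=1+Y_c$. For $k=1,2$, Hölder's inequality gives
$$x_k(hT)=x_k+kN^{k-2}\sum_c\operatorname{Tr}(Y_cA_{k,c})+O(N^{-4/3}x_k),\qquad A_{k,c}=\Gamma_c\big((\varrho^{k-1}T)T^*;1\big).$$
Each orthonormal coordinate of $A_{k,c}^0$ is centred, by unitary invariance. Its gradient is at most $C\|\varrho\|^{k-1}\|M_c\|^{1/2}$. By (3.4), $\mathbb E\|A_{k,c}^0\|_2^2\le CN^{1-2k}$, so the trace norm of $A_{k,c}^0$ is $O(N^{1-k})$ in probability.

Since $\operatorname{Tr}A_{k,c}=\operatorname{Tr}\varrho^k$, it follows that with probability tending to one, uniformly in $h$,
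$$x_k(hT)=x_k\Big(1+k\sum_c\operatorname{tr}Y_c+O(N^{-4/3})\Big).$$
The scale-invariant ratio $x_2/x_1^2$ thus changes by $O(N^{-4/3})$. By (5.2), its values at $T$ and $T'$ differ by $(2g+o(1))/N$ in probability. ∎

## 6. Conclusions

### 6.1. Summary of the results

For admissible models, both aspects of the universality in [PS26a] have counterparts in total variation. For $D\ge3$ the law of the orbit does not depend on the interaction in the limit. For $D\ge5$ the Gaussian approximation of each normalised marginal depends neither on the interaction nor on $D$. The degrees and couplings determine $G$ and $\alpha_0$, and for $D\geq5$ the shapes of the melons survive only through $\alpha_1,\dots,\alpha_D$.

The closest earlier results concern polynomial observables.

- Gurău's theorem [Gur14b] gives Gaussian limits for expectations of invariants under a bound on cumulants. That bound was established for quartic models at small coupling in [Gur14a, DGR16].
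- The papers [PS26a, PS26b] compare leading Feynman graphs. Smith [Smi26] proved the melonic polynomial formula and treated arbitrary observables, coefficient by coefficient in the couplings.
- Nguyen, Dartois and Eynard [NDE15] derived a semicircle law for the intermediate fields of the quartic model by saddle-point and loop equations.

Proposition 5.5 shows that Gaussian universality of moments does not imply Theorem 4.4. Conversely, we make no claim about expectations of non-melonic invariants at their own subleading scales.

For a single real Wishart matrix, Gaussian approximation in total variation holds when the number of columns is much larger than $N^3$ [JL15, BDER16]. With $N^{D-1}$ columns this is the condition $D\ge5$. Theorem 5.1 treats all marginals jointly, together with the orbit, and in the presence of interactions.

### 6.2. Outlook

Our convexity argument does not reach the critical locus at negative coupling. We also leave open the classification of Theorem 5.2 for $D=3,4$, the orthogonal ensemble, and the determination of all melons for which the cutoff can be removed. By Remark 4.5, at non-negative couplings the last question reduces to existence of the measure and convergence of the marginals to $G$ in operator norm.
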